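# Sharp Burn-in Exponents for Natural-Gradient Variational Inference in Every Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Kumar, Möllenhoff, Khan and Lucchi proved that the natural-gradient flow for variational Gaussian inference converges exponentially on strongly log-concave posteriors. Their rate needs no smoothness, but it depends on an assumed lower bound for the covariance. We determine how far such a guarantee can be improved. Take a standard normal prior and a concave, $G$-Lipschitz log-likelihood, so that the initial KL gap is $O(G^2)$. Up to logarithms, the worst-case time to reduce the gap to a small fixed fraction of $G^2$ is $G^{\min\{d-1,2\}}$ in dimension $d$. For $d\ge4$ it is $\Theta(G^2)$, so the flow may remove only a bounded number of nats per unit time on average. The lower bounds use an isotropic initialization and also hold for the variational Newton method and its square-root variant. They combine a curved crease with a construction in the style of Whitney's counterexample to Sard's theorem. The matching upper bound in the plane comes from a Monge–Ampère argument.

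## 1 Introduction

Natural-gradient descent (NGD) is a popular method for variational inference (VI) because it resembles Newton's method (Khan & Rue, 2023). Its continuous-time limit, the natural-gradient (NG) flow, is affine invariant. On a Gaussian target, its convergence time depends only logarithmically on the scale of the problem.

The guarantees for other targets are much weaker. Kumar et al. (2025, Theorem 1) consider a $\delta$-strongly convex loss and assume that the covariance stays above $\lambda_{\min}I$. They obtain the rate $2\delta\min\{\lambda_{\min},\lambda_{\min}^2/2\}$. With a $G$-Lipschitz log-likelihood and a standard normal prior, the covariance can shrink to order $G^{-2}$, and their bound on the time scale is $G^4$. A standard refinement gives $G^2$.

Even $G^2$ looks pessimistic. The covariance is that small only near a sharp crease of the loss, and the flow forgets past curvature in logarithmic time. To be slow, the mean must stay on creases while it keeps descending. A Lipschitz convex function has a limited supply of creases. We show that the dimension decides whether this supply is sufficient. Our contributions are as follows:

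- We construct targets on which the flow needs time of order $G$ for $d=2$, $G^2/\log^2G$ for $d=3$, and $G^2$ for $d\ge4$ (Theorem 1). The same bounds hold for the sum of the step sizes of both discrete methods in Kumar et al. (2025), for all schedules below an absolute constant.
- We prove that time $G\log^{O(1)}G$ always suffices in the plane, and that time $\log^{O(1)}G$ suffices on the line (Theorem 2). These bounds use the whole trajectory, rather than its smallest covariance eigenvalue.

Together with the $O(G^2)$ bound, these results determine the exponent in every dimension.

## 2 Variational Inference

Let $\ell$ be the negative log-likelihood on $\mathbb R^d$, let the prior be $\mathcal N(0,I)$, and put $\bar\ell(\theta)=\ell(\theta)+\frac12|\theta|^2$. For $q=\mathcal N(m,V)$, the KL divergence to the posterior equals, up to a constant,
$$\mathcal L(m,V)=\mathbb E_q\bar\ell-\tfrac12\log\det V .$$
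We write $\mathcal L_t$ for its value along a trajectory and $\Delta_t=\mathcal L_t-\min\mathcal L$ for the gap.

For a symmetric matrix $A$, we write $A[Y]=Y^\top AY$ and let $\lambda(A)$ be its largest eigenvalue. If $A\succ0$, then $|Y|_A=A[Y]^{1/2}$. The symbols $\lesssim$ and $\asymp$ hide constant factors.

## 3 Background on NGD for VI

### 3.1 Natural Gradient Flow

Let $S=V^{-1}$, $g=\mathbb E_q\nabla\bar\ell$ and $H=\mathbb E_q\nabla^2\bar\ell$. For nonsmooth $\ell$, these expectations are read as derivatives of $\mathbb E_q\bar\ell$ in $m$. The NG flow is
$$\dot m=-Vg,\qquad \dot S=H-S. \tag{1}$$
For any square root $V=CC^\top$, put $w=C^\top g$, $W=C^\top HC$ and $B=W-I$. Then
$$\dot{\mathcal L}=-D,\qquad D:=|w|^2+\tfrac12\|B\|_F^2. \tag{2}$$

### 3.2 Variational Newton and Its Square-Root Variant

Variational Newton (VN) and its square-root variant (SR-VN; Tan, 2025; Kumar et al., 2025) discretize (1) with step size $\rho$:
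$$\begin{aligned}\textbf{VN:}&\quad S_+=(1-\rho)S+\rho H,&& m_+=m-\rho S_+^{-1}g,\\ \textbf{SR-VN:}&\quad C_+=C-\rho\,C\operatorname{tril}[B],&& m_+=m-\rho Vg.\end{aligned}$$
In SR-VN, $C$ is the Cholesky factor, and $\operatorname{tril}$ keeps the lower triangle and halves the diagonal.

## 4 Assumptions

**Assumption 1 (Lipschitz Likelihood).** The function $\ell$ is convex and $G$-Lipschitz, with $G\ge1$.

**Assumption 2 (Initialization).** We have $|m_0|\le G$ and $I\preceq S_0\preceq4G^2I$.

Starting at the prior satisfies Assumption 2. In each fixed dimension, the assumptions imply $\Delta_0\lesssim G^2$.

**Definition 1 (Burn-in Time).** For $\eta>0$, let $T_d(G,\eta)$ be the supremum of $\inf\{t:\Delta_t\le\eta G^2\}$ over all NG flows in dimension $d$ that satisfy Assumptions 1 and 2.

## 5 Analysis

### 5.1 The Bound from the Covariance

We begin with what the existing technique gives. The short proof in Appendix A follows the gradient-domination arguments of Chen et al. (2023), Kumar et al. (2025) and Lai & Chen (2026).

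**Lemma 1 (Bounded Covariance).** *Under Assumptions 1 and 2, $I\preceq S_t\preceq4G^2I$ and $\Delta_t\le e^{-t/(4G^2)}\Delta_0$ for all $t$. In particular, $T_d(G,\eta)\lesssim G^2$ for fixed $d$ and $\eta$.*

### 5.2 Lower Bounds

Define
$$\tau_2(G)=G,\qquad \tau_3(G)=G^2/\log^2G,\qquad \tau_d(G)=G^2\quad(d\ge4).$$

Our loss has a smoothed crease along a paraboloid. Since $S$ averages past Hessians, it remembers normals of the crease that no longer point in the normal direction. This memory brakes the motion along the crease and creates an attracting regime. In that regime, the mean follows the gradient of an auxiliary function $U$ at unit speed.

Convexity requires $U$ to have a small Hessian, while the regime requires its slope to stay near a fixed constant along the path. Two points whose values of $U$ differ by a large amount $s$ must therefore be at distance $\gtrsim\sqrt s$. The dimension enters through the length of a path with this property.

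**Lemma 2 (Long Curves).** *Let $n\in\{1,2,3\}$ and let $r$ be large. There is a smooth unit-speed curve $\Gamma_0:[0,l]\to\mathbb R^n$ in the ball of radius $r$, with $l\gtrsim\tau_{n+1}(r)$, such that*
$$|s-s'|\lesssim|\Gamma_0(s)-\Gamma_0(s')|+|\Gamma_0(s)-\Gamma_0(s')|^2. \tag{3}$$
*Its first three derivatives are $O(1)$. It satisfies $\Gamma_0(s)=se_1$ for $s\le\frac12$, and its first coordinate is at least $\frac12$ afterwards. All constants are absolute.*

**Theorem 1 (Lower Bound).** *There are absolute constants $c,\eta_0,\rho_0,C_0\in(0,1)$ with the following property. For every $d\ge2$ and all sufficiently large $G$, there is a smooth, convex, $G$-Lipschitz $\ell$ with $\nabla^2\ell\preceq c^{-1}G^2I$ such that the NG flow started at $\mathcal N(0,C_0^2I)$ satisfies*
$$\Delta_t>\eta_0G^2\qquad\text{for all }t\le c\,\tau_d(G).$$
*The same holds for VN and SR-VN with any step sizes in $(0,\rho_0]$, where $t$ is the sum of the step sizes used so far.*

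Lemma 2 and Theorem 1 are proved in Appendix B. The losses $\bar\ell$ are smooth and strongly convex, with condition number $O(G^2)$. The initialization has the isotropic form required by Kumar et al. (2025).

### 5.3 Faster Convergence in Low Dimension

**Theorem 2 (Upper Bound).** *There is an absolute constant $K$ such that, for every $\eta>0$ and all $G\ge G_0(\eta)$,*
$$T_1(G,\eta)\le\log^KG,\qquad T_2(G,\eta)\le G\log^KG.$$

The proof is in Appendix C. In the plane, we use two measures of total mass about $G^2$: the Laplacian of the loss and a mixed Monge–Ampère measure. Every slow period of polylogarithmic length sweeps through mass about $G$ of one of them. Since the objective decreases, the same mass can be counted only polylogarithmically many times.

For fixed $d$ and $\eta\le\eta_0$, we obtain the following bounds, up to constants.

| Dimension | Lower bound on $T_d$ | Upper bound on $T_d$ |
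|---|---|---|
| $1$ | – | $\log^KG$ |
| $2$ | $G$ | $G\log^KG$ |
| $3$ | $G^2/\log^2G$ | $G^2$ |
| $\ge4$ | $G^2$ | $G^2$ |

## 6 Related Works

**Convergence Analysis.** Chen et al. (2023) and Kumar et al. (2025) prove exponential convergence of (1) for strongly log-concave targets. Sun et al. (2025) study projected stochastic NGD for non-conjugate models. The closest work is Lai & Chen (2026). They prove a global rate of order $1/\kappa$, for an affine-invariant condition number $\kappa$, and a local rate of order $1/\log\kappa$ in fixed dimension. Theorem 2 is a global bound that does not involve smoothness.

**Lower Bounds.** Lai & Chen (2026) prove an $\Omega(\kappa^2)$ iteration bound for their discretizations with the prescribed step size $1/(2\kappa)$. They also report a companion note with planar logarithmic spirals, showing that the rate $1/\kappa$ is sharp for general initial covariances. We know that note only through their description, and we credit it with the use of curved examples to slow the flow. In terms of $\kappa$ alone, the plane is thus already a worst case. Our results show that this changes when the gradient and the initial gap are bounded. Park et al. (2026) prove lower bounds on the number of pointwise queries, whereas we allow exact expectations.

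**Constructions.** The function $U$ is a finite-scale relative of Whitney's (1935) function that is not constant on a connected set of critical points. The auxiliary function in Appendix C uses the standard log-Laplace smoothing of a convex function.

## 7 Discussion and Conclusion

Once its dependence on $\lambda_{\min}$ is made linear, the covariance-based guarantee of Kumar et al. (2025) is optimal up to constants for $d\ge4$, and up to logarithms for $d=3$. In lower dimensions, its burn-in time can be improved by a polynomial factor.

We have not determined the logarithmic factors for $d\le3$. Theorem 2 concerns the flow and a fixed fraction $\eta$. Theorem 1 does not cover step sizes above $\rho_0$. Finally, our examples rely on curved creases, so they leave room for better bounds for logistic regression.

## References

- E. Challis and D. Barber. Gaussian Kullback–Leibler approximate inference. *JMLR* 14, 2013.
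- Y. Chen, D. Z. Huang, J. Huang, S. Reich and A. M. Stuart. Gradient flows for sampling: mean-field models, Gaussian approximations and affine invariance. arXiv:2302.11024, 2023.
- G. Glaeser. Étude de quelques algèbres tayloriennes. *J. Analyse Math.* 6, 1958.
- M. E. Khan and H. Rue. The Bayesian learning rule. *JMLR* 24, 2023.
- N. Kumar, T. Möllenhoff, M. E. Khan and A. Lucchi. Optimization guarantees for square-root natural-gradient variational inference. *TMLR*, 2025. arXiv:2507.07853.
- Z. Lai and Y. Chen. Affine invariant convergence of Fisher–Rao gradient flows and their discretizations for Gaussian variational inference. arXiv:2612.16109, 2026.
- L. Lovász and S. Vempala. The geometry of logconcave functions and sampling algorithms. *Random Structures & Algorithms* 30, 2007.
- J. R. Park, U. Jang and Y. Chen. Acceleration and its limits in Gaussian variational inference. arXiv:2610.21020, 2026.
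- G. Pisier. Probabilistic methods in the geometry of Banach spaces. *Lecture Notes in Math.* 1206, 1986.
- H. Sagan. *Space-Filling Curves*. Springer, 1994.
- F. Sun, I. Fatkhullin and N. He. Natural gradient VI: guarantees for non-conjugate models. arXiv:2510.19163, 2025.
- L. S. L. Tan. Analytic natural gradient updates for Cholesky factor in Gaussian variational approximation. *JRSS B*, 2025.
- H. Whitney. Analytic extensions of differentiable functions defined in closed sets. *Trans. AMS* 36, 1934.
- H. Whitney. A function not constant on a connected set of critical points. *Duke Math. J.* 1, 1935.

## Appendix A. Proof of Lemma 1

Since $H\succeq I$, the flow preserves $S\succeq I$.

Let $e$ be a unit vector and $\sigma=\lambda(S)^{-1/2}$. A sample from $q$ can be written as $\theta'+\sigma\zeta e$, with $\zeta$ standard normal and independent of $\theta'$. Integration by parts in $\zeta$ gives $H[e]\le1+G/\sigma$. When $\lambda(S)=4G^2$, this is at most $1+2G^2<4G^2$. Hence $S\preceq4G^2I$ is preserved.

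As a function of $m$ and the Cholesky factor $C$, the objective is a convex function plus $\frac12(|m|^2+\|C\|_F^2)$ (Challis & Barber, 2013). Its gradient consists of $g$ and the lower triangle of $(H-S)C=C^{-\top}B$. Strong convexity gives
$$\Delta\le\tfrac12\left(|g|^2+\|C^{-\top}B\|_F^2\right)\le\lambda(S)D\le4G^2D.$$
The claim follows from (2). ∎

## Appendix B. Lower Bound Proofs

### B.1 Proof of Lemma 2

The Hilbert ordering of $\{0,\dots,2^k-1\}^n$ starts at the origin, moves between lattice neighbours, and visits each dyadic block consecutively (Sagan, 1994). Stretch each coordinate axis so that the distance between the values $i-1$ and $i$ becomes $2^{nj/2}$, where $2^j$ is the largest power of two dividing $i$. The stretched grid has side
$$\sum_{j<k}2^{k-1-j+nj/2}\asymp 2^k,\quad k2^k,\quad 2^{3k/2}\qquad\text{for }n=1,2,3\text{ respectively}.$$
The stretched path has length at least $2^{nk}-1$. Taking the largest $k$ for which the side is at most $r/4$ gives the required length.

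Inside a block of original side $2^J$, the path has length at most $\sum_{j<J}2^{n(J-j)}2^{nj/2}\lesssim2^{nJ}$. If this is the smallest block containing two given vertices, their distance is at least $2^{n(J-1)/2}$. Thus the path distance between vertices is at most a constant times their squared distance.

Now take points on distinct edges, at distance $\delta$. There are two cases.

- If the edges are not parallel edges spanning the same coordinate interval, each point is within $\delta$ of an endpoint of its edge. Then (3) follows from the vertex bound.
- Otherwise, both pairs of corresponding endpoints are within distance $\delta$. One of these pairs has path distance at least half that of the two given points, and (3) follows again.

Finally, translate the path by $e_1$ and prepend the segment $[0,e_1]$. Round each corner within distance $\frac14$ by a fixed smooth arc. Edges have length at least one, and nonadjacent edges are at distance at least one. These modifications therefore change only the constants. ∎

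### B.2 Proof of Theorem 1

It suffices to treat $d=n+1\le4$. In higher dimensions we let $\ell$ ignore the additional coordinates, and all three methods decouple.

Let $\varepsilon$ be a small absolute constant, and set $\rho_0=\varepsilon$. Implicit constants are independent of $\varepsilon$ and $r$, unless they carry the subscript $\varepsilon$. We take $r$ large after fixing $\varepsilon$.

**Step 1: The guiding function.** Extend $\Gamma_0$ by $\Gamma_0(s)=se_1$ for $s<0$. Fix a smooth nonincreasing function $h_0$ that equals $-s$ on $(-\infty,-2]$ and $1$ on $[0,\infty)$. Put
$$R=\varepsilon^{-2}r,\qquad\Gamma(s)=\varepsilon^{-2}\Gamma_0(\varepsilon^2s),\qquad h(s)=h_0(\varepsilon^2s).$$
The part $s<0$ is an entrance ramp, which will allow an isotropic initialization.

Consider the tube of points $x=\Gamma(s)+\nu$ with $\nu\perp\Gamma'(s)$ and $|\nu|\le c\varepsilon^{-2}h(s)$. For a small constant $c$, (3) and the derivative bounds show that $(s,\nu)$ are smooth coordinates on it. On this tube $h(s)=h(x_1)$, and we use the latter expression to define $h$ on all of $\mathbb R^n$. On the tube, define
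$$U(x)=-3\int_0^sh+\frac\varepsilon2|\nu|^2.$$
We have $\nabla(|\nu|^2/2)=\nu$ and $h'=O(\varepsilon^2)$. Also, $\nabla^2s$ vanishes on the ramp and is $O(\varepsilon^2)$ elsewhere. Hence $\nabla^2U=O(\varepsilon)$ on the tube.

The *corridor* is the part of the tube where $|\nu|\le\varepsilon^{-1/2}h$ and $-2R\le s\le\varepsilon^{-2}l/2$. There,
$$\nabla U=-3h(1+O(\varepsilon))\,\Gamma'(s)+\varepsilon\nu,\qquad|\nabla U|=3h(1+O(\varepsilon)). \tag{4}$$

We claim that any two corridor points $x,x'$ at distance $\delta$ satisfy
$$|U(x')-U(x)-\nabla U(x)\cdot(x'-x)|\lesssim\varepsilon\delta^2,\qquad|\nabla U(x')-\nabla U(x)|\lesssim\varepsilon\delta. \tag{5}$$
If $\delta$ is below a small multiple of $\varepsilon^{-2}\max\{h(s),h(s')\}$, the segment between them lies in the tube, and (5) follows from the Hessian bound.

Otherwise, both gradients are $O(\varepsilon^2\delta)$, and both terms $\varepsilon|\nu|^2$ are $O(\varepsilon^4\delta^2)$. It remains to bound $\int_s^{s'}h$.

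- If $s,s'\ge0$, then (3) gives $|s-s'|\lesssim\delta+\varepsilon^2\delta^2\lesssim\varepsilon^2\delta^2$.
- If, say, $s<0$, then $|s|\lesssim\varepsilon^{-2}h(s)\lesssim\delta$, so both points are within $O(\delta)$ of the origin. Each of $\int_0^sh$ and $\int_0^{s'}h$ is then $O(\varepsilon^2\delta^2)$, by the bound on $h$ for a negative endpoint and by (3) for a positive one.

This proves (5). The Whitney–Glaeser theorem (Whitney, 1934; Glaeser, 1958) states that values and gradients satisfying (5) on a closed set extend to a function on $\mathbb R^n$ with $O(\varepsilon)$-Lipschitz gradient. From now on, $U$ denotes this extension from the corridor.

**Step 2: The loss.** Let $J(s)=s+\frac14\sqrt{1+s^2}$. Let $\varphi$ be smooth and even, with $0\le\varphi''\le1$, $\varphi(s)=s^2/2$ for $|s|\le\frac18$, and $\varphi''(s)=0$ for $|s|\ge\frac14$. For $(x,y)\in\mathbb R^n\times\mathbb R$, define
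$$Z=y+\tfrac12|x|^2,\qquad\psi(x,y)=R^2J(Z/R^2)+h^2\varphi(Z/h^2)+U(x).$$

The map $(Z,k)\mapsto k\varphi(Z/k)$ is jointly convex for $k>0$, and its $k$-derivative is bounded. Moreover, $J'+\varphi'\ge\frac12$ and $\nabla^2(h^2)=O(\varepsilon^4)$. Therefore, almost everywhere,
$$\nabla^2\psi[(\delta x,\delta y)]\ge\tfrac14|\delta x|^2+R^{-2}J''(Z/R^2)\,(\delta y+x\cdot\delta x)^2.$$
Let $\mathcal B=\{|x|\le3R,\ |y|\le9R^2\}$. In the coordinates $(x,y/R)$, the function $\psi$ is $O(R)$-Lipschitz on $\mathcal B$ and strongly convex there with an absolute constant. Our loss will be a slight modification of $\varepsilon^{-2}\psi$.

**Step 3: Moving frame and normalization.** On the corridor, choose an orthogonal matrix $Q(x)$ with first column $-\nabla U/|\nabla U|$ and derivative $O(\varepsilon/h)$. To obtain one, take $\Gamma'$ together with a parallel normal frame along $\Gamma$, and apply the smallest rotation that maps $\Gamma'$ to $-\nabla U/|\nabla U|$.

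For a Gaussian with mean $(x,y)$ and precision $S$ in these coordinates, define
$$E(\xi_0,\xi)=\big(hQ\xi,\ h^2\xi_0-h\,x\cdot Q\xi\big),\qquad z=\frac Z{h^2},\qquad\Pi=\frac{\varepsilon^2}{h^2}E^\top SE=\begin{pmatrix}a&b^\top\\ b&P\end{pmatrix}.$$
Here $h$, $Q$ and $Z$ are evaluated at the mean. We track $X=(z,a,b,P)$ near
$$X_*=(0,\ 1,\ -e_1,\ I+2e_1e_1^\top),$$
whose matrix $\Pi$ is positive definite. We start at $x=-Re_1$ with $Q=I$ and $X=X_*$.

At the starting point, in the coordinates $(x,y/R)$, the map $E/h$ is $(\xi_0,\xi)\mapsto(\xi,\varepsilon^2\xi_0+\xi_1)$. So the initial precision in these coordinates depends only on $\varepsilon$. Choose affine coordinates $\theta$ in which the initial Gaussian is $\mathcal N(0,C_0^2I)$. For a sufficiently small $C_0=C_0(\varepsilon)$, the function $f=\varepsilon^{-2}\psi-\frac12|\theta|^2$ is convex and $O_\varepsilon(R)$-Lipschitz on $\mathcal B$.

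Given a large $G$, choose $r\asymp_\varepsilon G$ so that this Lipschitz constant is at most $G$. Then
$$\ell_1(\theta)=\inf_{\theta'\in\mathcal B}\{f(\theta')+G|\theta-\theta'|\}$$
is a convex $G$-Lipschitz extension of $f|_{\mathcal B}$.

Whenever $x$ is in the corridor and $X$ is near $X_*$, the formula for $E$ gives $c_\varepsilon G^{-2}I\preceq V\preceq O_\varepsilon(1)I$ in the $\theta$ coordinates. Let $\ell$ be the convolution of $\ell_1$ with $\mathcal N(0,c_\varepsilon G^{-2}I)$. It is smooth, convex and $G$-Lipschitz, with Hessian $O_\varepsilon(G^2)$.

For these states, the convolution at most doubles the covariance in the expectations defining $g$ and $H$. The mean is at distance $\gtrsim_\varepsilon R$ from the complement of $\mathcal B$. So, by Gaussian integration by parts, replacing $\ell_1+\frac12|\theta|^2$ with $\varepsilon^{-2}\psi$ changes these expectations by less than any power of $1/R$.

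**Step 4: The local dynamics.** Use $E$ as coordinates around the mean, and freeze $h$ at its value there. Then $Z/h^2$ is exactly $\chi=z+\xi_0+\frac12|\xi|^2$. For small $|z|$, on a fixed small ball, (4) gives
$$h^{-2}\psi=\text{const}+\chi+\tfrac12\chi^2-3\xi_1+O(\varepsilon),$$
where the error bound also holds for the first two derivatives. Outside this ball, these derivatives of $h^{-2}\psi$ are $O(h^2(1+|\xi|)^2)$. The Gaussian has covariance $O(\varepsilon^2/h^2)$ in these coordinates. Consequently,
$$\frac{\varepsilon^2}{h^2}E^\top g=(1+z,-3e_1)+O(\varepsilon),\qquad\frac{\varepsilon^2}{h^2}E^\top HE=\operatorname{diag}\big(1,(1+z)I\big)+O(\varepsilon).$$

Define $(v_0,v)=-\Pi^{-1}(1+z,-3e_1)$. The velocity of the mean in the frame $E$ is $(v_0,v)+O(\varepsilon)$. Both $\dot h/h$ and $\dot Q$ are $O(\varepsilon)$. Hence $E^{-1}\dot E$ is the map $(\xi_0,\xi)\mapsto(-v\cdot\xi,0)$, up to $O(\varepsilon)$. The flow therefore satisfies $\dot X=F(X)+O(\varepsilon)$, where $F$ is the vector field
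$$\dot z=v_0,\qquad\dot a=1-a,\qquad\dot b=-b-av,\qquad\dot P=(1+z)I-P-bv^\top-vb^\top. \tag{6}$$

The discrete methods obey the same estimate. The symmetric matrix $W$ has the eigenvalues of $VH$, so $B=O(1)$. For SR-VN,
$$V_+=C\big(I-\rho B+\rho^2\operatorname{tril}[B]\operatorname{tril}[B]^\top\big)C^\top.$$
Thus, for both methods, $S_+-S-\rho(H-S)$ lies between $\pm O(\rho^2)S$. This statement does not depend on the affine coordinates. The mean moves by $\rho((v_0,v)+O(\varepsilon))$ in the frame $E$. For $\rho\le\varepsilon$, we obtain $X_+=X+\rho(F(X)+O(\varepsilon))$.

**Step 5: Stability.** At $X_*$ we have $(v_0,v)=(0,e_1)$ and $F(X_*)=0$. The linearization of (6) is block triangular, with the following blocks.

- The variables $a$ and $P_{ij}$ with $i,j\ge2$ give the eigenvalue $-1$.
- Each pair $(b_i,P_{1i})$ with $i\ge2$ gives $\begin{pmatrix}-1&1\\-1&-2\end{pmatrix}$, with characteristic polynomial $\mu^2+3\mu+3$.
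- The triple $(z,b_1,P_{11})$ gives $\frac12\begin{pmatrix}-3&-3&-1\\1&-1&1\\0&-6&-4\end{pmatrix}$, with characteristic polynomial $\mu^3+4\mu^2+7\mu+\frac92$.

Since $4\cdot7>\frac92$, the Routh–Hurwitz criterion shows that all eigenvalues have negative real part. So there is an inner product for which $\langle X-X_*,F(X)\rangle\le-c\|X-X_*\|^2$ near $X_*$. A ball of radius $O(\varepsilon)$ about $X_*$ is therefore preserved by all three methods, as long as $x$ stays in the corridor.

In this ball $v=e_1+O(\varepsilon)$, so $\dot x=-\frac13\nabla U+O(\varepsilon h)$. By (4),
$$\dot s=h(1+O(\varepsilon)),\qquad\frac d{dt}\frac{|\nu|^2}2=-\frac\varepsilon3|\nu|^2+O(\varepsilon h|\nu|),\qquad\dot h=O(\varepsilon^2h).$$
The discrete difference quotients satisfy the same relations, with an additional $O(\varepsilon h^2)$ in the second. It follows that $|\nu|/h$ stays below an absolute constant. For small $\varepsilon$, the mean can therefore leave the corridor only at its far end. Since $h=1$ for $s\ge0$, reaching that end takes time $\gtrsim l\gtrsim_\varepsilon\tau_d(G)$.

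Until then, decreasing the $y$ coordinate of the mean by $R^2$ keeps it in $\mathcal B$ and lowers $\psi$ by at least $R^2/2$. Gaussian averaging changes the loss by only $O_\varepsilon(G)$, and the shift leaves the entropy unchanged. Hence $\Delta_t\gtrsim_\varepsilon G^2$ throughout this period. ∎

## Appendix C. Proof of Theorem 2

Auxiliary notation from Appendix B is not used here. We fix $d\le2$ and $\eta$. Implicit constants depend only on $\eta$, and $o(1)$ refers to $G\to\infty$. Put
$$L=\log G,\qquad R=L^{30}.$$

We may assume that $\ell$ is smooth with bounded Hessian. Indeed, Gaussian mollification preserves Assumption 1, the corresponding flows and gaps converge on bounded time intervals, and we can replace $\eta$ by $\eta/2$. All times considered below satisfy $\Delta_t>\eta G^2$.

### C.1 Basic Estimates

Let $\theta_*$ minimize $\bar\ell$. By Lemma 1, $\mathcal L_t=\bar\ell(m_t)+O(G)$. Strong convexity gives $\min\mathcal L\ge\bar\ell(\theta_*)$. Thus $|m_t|\lesssim G$ and $\bar\ell(m_t)-\bar\ell(\theta_*)\asymp G^2$. Let $z$ be the unit vector along $m_t-\theta_*$. The inequality $\nabla\bar\ell(\theta)\cdot(\theta-\theta_*)\ge\bar\ell(\theta)-\bar\ell(\theta_*)$ gives
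$$\partial_z\bar\ell(\theta)\asymp G\qquad\text{for }|\theta-m_t|\le G^{2/3}. \tag{7}$$
In particular, $|g|\asymp G$.

Put $\omega=\operatorname{tr}W$. Averaging the tangent planes of $\bar\ell$ under $q_t$ gives the affine minorant
$$l_t(x)=\mathbb E_{q_t}\bar\ell-\omega+g\cdot(x-m).$$
For standard normal $\zeta$, let $u(\zeta)=(\bar\ell-l_t)(m+C\zeta)$. This function is convex and nonnegative, and it satisfies
$$\mathbb Eu=\omega,\qquad\mathbb E\nabla u=0,\qquad\mathbb E\nabla^2u=W,\qquad|\nabla u|\le2G+|\zeta|.$$
Together with Lemma 1 and (2), these facts give
$$D\lambda(S)\gtrsim G^2,\qquad1\lesssim D\lesssim G^2,\qquad G^{-2}\lesssim\omega\lesssim\sqrt D. \tag{8}$$

The Gaussian $L^1$ Poincaré inequality, $\mathbb E|f-\mathbb Ef|\lesssim\mathbb E|\nabla f|$ (Pisier, 1986), and convexity give $\mathbb E|\nabla u|\lesssim\omega$. Splitting at $|\zeta|=L$ then yields
$$\mathbb E\big[|\zeta|^j\big(|\nabla u|+\|\nabla^2u\|\big)\big]\lesssim L^j\omega\qquad(j=0,1,2). \tag{9}$$
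To bound the Hessian tail here, use $\|\nabla^2u\|\le\operatorname{tr}\nabla^2u$, insert a smooth cutoff, and integrate by parts. The result is smaller than any power of $1/G$.

Choose the square root so that $\dot C=-\frac12CB$, and put $\xi=w+\frac12B\zeta$. The point $m+C\zeta$ has velocity $-C\xi$. Therefore
$$C^\top\dot g=-\mathbb E[\nabla^2u\,\xi]. \tag{10}$$
Using $W=C^\top\mathbb E[\nabla\bar\ell\,\zeta^\top]$, we also obtain
$$\dot w=-\tfrac12Bw-\mathbb E[\nabla^2u\,\xi],\qquad\dot W=-\tfrac12BW-\mathbb E[\nabla^2u\,\xi\zeta^\top].$$
Hence
$$D-\dot D=\tfrac12\|B\|_F^2+W[w]+\tfrac12\operatorname{tr}(B^2W)+2\,\mathbb E\,\nabla^2u[\xi]. \tag{11}$$

Define $\tilde S_t=e^tS_t$, $\tilde V_t=\tilde S_t^{-1}$ and $\tilde D_t=e^{-t}D_t$, with a time origin that we may choose freely. Then $\tilde S$ increases, with derivative $e^tH$, and $\frac d{dt}\log\det\tilde S=\omega$. By (11), $\tilde D$ is nonincreasing. Applying Cauchy–Schwarz to (10), and using (11), gives for $s<t$ and every vector $Y$
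$$|(g_t-g_s)\cdot Y|^2\le\tilde D_s\,(\tilde S_t-\tilde S_s)[Y]. \tag{12}$$

### C.2 Curvature Swept by the Flow

Let $\Omega_t=\{m+C\zeta:|\zeta|\le2R,\ u(\zeta)\le R\omega\}$. These sets lie in a common ball of radius $O(G)$.

**Lemma 3 (Swept Curvature).** *For every vector $Y$ and every point $x$,*
$$\int_{\Omega_t}\nabla^2\bar\ell[Y]\ \ge\ \frac{H[Y]-O(L^2/R)\,\omega\,S[Y]}{4\sqrt{\det S}}, \tag{13}$$
$$\int\mathbf 1\{x\in\Omega_t\}\sqrt{D_t}\,dt\ \lesssim\ RL. \tag{14}$$

*Proof.* Let $y$ be the unit vector along $C^{-1}Y$. The set $\{|\zeta|\le3,\ u\le4\omega\}$ has Gaussian measure above $\frac12$. For $d=2$, its projection onto $y^\perp$ therefore has length at least one.

Fix $\zeta_0$ in this set, and define
$$\phi(s)=u(\zeta_0+sy),\qquad\mathcal I=\{|s|\le R:\phi(s)\le R\omega\},\qquad j=\int_{\mathcal I}\phi''.$$
We claim that $W[y]\le4j+O(L^2\omega/R)$. This is clear if $j\ge\omega/4$, so assume $j<\omega/4$.

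If $\phi'(0)>j+4\omega/R$, then $\phi'>4\omega/R$ on $\mathcal I$. In that case $\mathcal I$ extends to $-R$ and $\phi(-R)<0$, which is impossible. By symmetry, $|\phi'(0)|\le j+4\omega/R$. Hence $\phi\le8\omega+2jR<R\omega$ on $\mathcal I$, which forces $\mathcal I=[-R,R]$.

Evaluating the tangent plane of $u$ at an arbitrary $\zeta$ at the two points $\zeta_0\pm Ry$ now gives
$$R|\partial_yu(\zeta)|\le8\omega+2jR+(|\zeta|+3)|\nabla u(\zeta)|.$$
Since $W[y]=\mathbb E[(y\cdot\zeta)\partial_yu]$, the claim follows from (9). Integrating over the parallel lines and changing variables proves (13).

If $x\in\Omega_t$, then (8) gives $|\bar\ell(x)-\mathcal L_t|\lesssim R\omega+R|w|+L\lesssim R\sqrt{D_t}$. Change variables from $t$ to $\mathcal L$ using (2). The integral in (14) is then at most a constant times
$$\int\frac{d\mathcal L}{1+|\bar\ell(x)-\mathcal L|/R}\lesssim RL,$$
because $\mathcal L$ ranges over an interval of length $O(G^2)$. ∎

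**The case $d=1$.** By (8) and (13), $\sqrt D\int_{\Omega_t}\bar\ell''\gtrsim\sqrt{DS}\,\omega\gtrsim G\omega$. The integral of $\bar\ell''$ over the common ball is $O(G)$, so (14) gives $\int\omega\,dt\lesssim RL$. On the other hand, $\int_0^T\omega\,dt=T+O(L)$. Hence $T\lesssim RL$.

From now on, $d=2$. We write $p^\perp$ for the rotation of $p$ by a right angle.

**Lemma 4 (Auxiliary Convex Function).** *There is a smooth convex $\Phi$ with $|\nabla\Phi|\lesssim GL$ and the following property. Suppose two affine minorants of $\bar\ell$ have slopes of size $O(G)$ that differ by $p$. Suppose both are within $\beta\in[1,G^3]$ of $\bar\ell$ at $x$. Then $\nabla^2\Phi(x)\succeq c\,pp^\top/\beta$ for an absolute constant $c>0$.*

*Proof.* Let $\bar\ell^*$ be the convex conjugate. Let $\Phi$ be the sum, over powers of two $\beta\in[1,2G^3]$, of
$$\Phi_\beta(x)=\beta\log\int_{|v|\le O(G)}\exp\Big(\frac{v\cdot x-\bar\ell^*(v)}\beta\Big)\,dv.$$
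The gradient of $\Phi_\beta$ is the mean of the log-concave density proportional to the integrand. Its Hessian is the covariance of that density divided by $\beta$.

Round the given $\beta$ up to a power of two. At both given slopes, the density is at least $1/e$ times its maximum.

An isotropic log-concave density in the plane is bounded above, and is bounded below on the disc of radius $1/9$, by positive absolute constants (Lovász & Vempala, 2007, Theorem 5.14). In isotropic coordinates, our density is thus bounded below on the convex hull of that disc and the two slopes. This hull has bounded area, so the two slopes are at bounded distance. Hence the covariance dominates a constant times $pp^\top$. ∎

Define two nonnegative densities,
$$f_1=\operatorname{tr}\nabla^2\bar\ell,\qquad f_2=\operatorname{tr}\big(\operatorname{adj}(\nabla^2\Phi)\,\nabla^2\bar\ell\big)\le\det\nabla^2(\Phi+\bar\ell).$$
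On the common ball, the divergence theorem gives $\int f_1\lesssim G^2$. The map $\nabla(\Phi+\bar\ell)$ is injective and is $O(GL)$ there, so $\int f_2\lesssim G^2L^2$.

For a time interval $\mathcal I$, define its *charges*
$$M_i(\mathcal I)=\int_{\mathcal I}\sqrt{D_t}\int_{\Omega_t}f_i\,dx\,dt\qquad(i=1,2).$$
By (14), any family of intervals with disjoint interiors satisfies
$$\sum_{\mathcal I}\big(M_1(\mathcal I)+M_2(\mathcal I)\big)\le G^2L^{O(1)}. \tag{15}$$

### C.3 Slow Epochs

Divide time into *epochs* of length $L^3$. An epoch is *slow* if $\mathcal L$ drops by at most $G$ during it. Only $O(G)$ epochs are not slow.

Fix a slow epoch. Since $|\dot m|\le\sqrt D$, the mean moves by at most $\sqrt{GL^3}$. By (7), there is a single unit vector $z$ such that, throughout the epoch, $g\cdot z\asymp G$ and $\partial_z\bar\ell>0$ within distance $L$ of the mean.

Put $h=L^{-3}$ and $\varepsilon=L^{-20}$. Divide the epoch into *cells* $[t_i,t_{i+1}]$ by the rule
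$$\operatorname{tr}\big(\tilde S_{t_i}^{-1}(\tilde S_{t_{i+1}}-\tilde S_{t_i})\big)=h,$$
with one incomplete cell at the end. Each complete cell has $\int\omega\,dt\asymp h$, so there are $O(L^6)$ cells.

A *window* $[a,b]$ consists of two consecutive complete cells. It is *turning* if $\tilde S_b\succeq(1+\varepsilon)\tilde S_a$. On a cell or a window, $\tilde S$ changes by at most a factor of two. By Lemma 1, each cell and each window therefore lasts $O(L)$.

**Lemma 5 (Turning Windows).** *Every turning window $[a,b]$ satisfies $M_1M_2\ge D_a\lambda(S_b)/L^{O(1)}$.*

*Proof.* Take $a=0$. By (8), (9) and (11), $0\le D-\dot D\lesssim1+L^2\omega D$. Since $S_t\preceq2e^{-t}S_a$, (8) also gives $D_t\gtrsim e^t$. Integrating $(D-\dot D)/D$ shows that
$$D_t\asymp e^tD_a\qquad\text{on }[a,b].$$

For $s,t\in[a,b]$ and $x\in\Omega_t$, it follows that
$$|\mathcal L_t-\mathcal L_s|\lesssim D_b,\qquad|g_s|_{V_a}\lesssim\sqrt{D_a},\qquad|x-m_s|_{S_a}\lesssim Re^{b/2}+e^b\sqrt{D_a}.$$
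Combining these bounds with $|\bar\ell(x)-\mathcal L_t|\lesssim R\sqrt{D_t}$ gives
$$\bar\ell(x)-l_s(x)\lesssim RD_b. \tag{16}$$

We next find two affine minorants that satisfy (16) and whose slopes differ by a vector $p$ with
$$|p|_{V_a}\gtrsim\sqrt{D_a}/R. \tag{17}$$

*Case 1: $\omega_s\ge\sqrt{D_s}/R$ for some $s$ in the window.* Since $\omega=\mathbb E[\zeta\cdot\nabla u]$, some $|\zeta_0|\le L$ has $|\nabla u(\zeta_0)|\gtrsim\omega_s$. Take a convex combination $l'$ of $l_s$ and the tangent plane of $\bar\ell$ at $x_0=m_s+C_s\zeta_0$. Choose it so that its slope $g_s+p$ has $|p|_{V_s}\asymp\sqrt{D_s}/R$. Then (17) holds. Since $l'(x)\ge l_s(x)+p\cdot(x-x_0)$, the minorant $l'$ also satisfies (16).

*Case 2: $\omega<\sqrt D/R$ throughout the window.* At some time $\omega\gtrsim h/L$. Hence $D_b$ is large and $|w_b|^2\ge D_b/2$, so $|g_b|_{V_a}\asymp\sqrt{D_a}$.

By (9) and (10), $\dot g=-HVg+r$ with $|r|_V\lesssim L\omega(1+\omega)$. Thus $\int_a^b|r|_{V_a}\,dt\lesssim L^2\sqrt{D_a}/R$. With a prime denoting the time derivative, we have
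$$\big(g_b^\top\tilde V(g-g_b)\big)'=\tilde V'[g_b]+2g_b^\top\tilde V'(g-g_b)+g_b^\top\tilde Vr.$$
The turning condition gives $\tilde V_a-\tilde V_b\succeq\frac\varepsilon2V_a$. Integrating the identity therefore yields
$$\varepsilon\sqrt{D_a}\lesssim\max_{s\in[a,b]}|g_s-g_b|_{V_a}+L^2\sqrt{D_a}/R.$$
The last term is $o(\varepsilon\sqrt{D_a})$. So $l_s$ and $l_b$ satisfy (17) for some $s$.

In both cases, Lemma 4 gives $f_2\gtrsim\nabla^2\bar\ell[p^\perp]/(RD_b)$ on every $\Omega_t$ in the window.

For any fixed $Y$, (13) and $H=e^{-t}\tilde S'$ give
$$\sqrt{D_t}\int_{\Omega_t}\nabla^2\bar\ell[Y]\ \gtrsim\ \sqrt{\frac{D_a}{\det S_a}}\,\Big(\tilde S_t'[Y]-O(L^2/R)\,\omega\,S_a[Y]\Big)_+,$$
where we have dropped a factor $e^{t/2}\ge1$. By the turning condition, the time integral of the bracket is at least $\varepsilon S_a[Y]/2$.

For $M_1$, take $Y$ to be a top unit eigenvector of $S_a$. For $M_2$, take $Y=p^\perp$ and use $S_a[p^\perp]=|p|_{V_a}^2\det S_a$. This gives
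$$M_1\gtrsim\varepsilon\sqrt{\frac{D_a}{\det S_a}}\,\lambda(S_a),\qquad M_2\gtrsim\frac\varepsilon{R^3}\sqrt{D_a\det S_a}\,\frac{D_a}{D_b}.$$
Finally, $\lambda(S_a)D_a/D_b\asymp\lambda(S_b)$. ∎

**Lemma 6 (Stretches without Turning).** *Let $[a,b]$ be a union of consecutive complete cells that contains no turning window. Then $b-a\lesssim L$ and $D_b\lambda(S_a)\ge G^2/L^4$.*

*Proof.* If there are fewer than two cells, the claims follow from the bound on cell durations and from (8). Otherwise, take $a=0$ and number the cells from $0$ to $N-1$.

*A direction with almost no added curvature.* Let $E_i=\tilde S_{t_{i+1}}-\tilde S_{t_i}$. Since the window starting at $t_i$ is not turning, there is an $\tilde S_{t_i}$-orthonormal basis $(x_i,y_i)$ with $(E_i+E_{i+1})[y_i]\le\varepsilon$. The definition of the cells and the monotonicity of $\tilde S$ give $E_i[x_i]\le h$ and $E_{i+1}[x_i]\ge h-\varepsilon$.

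Let $Y$ be the multiple of $y_{N-2}$ with $\tilde S_b[Y]=1$. Its coordinates in each of these bases are at most one in absolute value. The triangle inequality gives
$$\sqrt{E_i[Y]}\le\sqrt{E_{i+1}[Y]}+3\sqrt\varepsilon.$$
Since $E_{N-1}[Y]\le\varepsilon$, we obtain
$$(\tilde S_b-\tilde S_a)[Y]\le9N^3\varepsilon=o(1). \tag{18}$$
Thus $S_t[Y]\asymp e^{-t}$, and Lemma 1 gives $b-a\lesssim L$.

*Consequences of a small $D_b$.* Put $\lambda=\lambda(S_a)$, and suppose that $D_b\lambda<G^2/L^4$. By (8), $G^2/\lambda\gtrsim L^4$.

Let $A_t=\tilde S_t[z]$. We have $A_a\le\lambda$ and $A_t\tilde D_t\ge(g_t\cdot z)^2\gtrsim G^2$. Hence $A_b\gtrsim L^4\lambda$. So $[a,b]$ contains an interval $\mathcal J$ on which $A_t$ grows from $10^6\lambda$ to $\Lambda\lambda$, where $\Lambda$ is a large constant chosen below.

Let $\hat z$ and $\hat y$ be the unit vectors along $C^{-1}z$ and $C^{-1}Y$, and put $w_z=w\cdot\hat z=e^{t/2}(g\cdot z)/\sqrt{A_t}$. The following hold on $\mathcal J$.

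1. We have $|\hat z\cdot\hat y|\le1/500$, because (18) gives $|z^\top\tilde S_tY|\le\sqrt\lambda+o(\sqrt{A_t})$.
2. We have $w\cdot\hat y=o(\sqrt D)$. Indeed, $\tilde D_b=o(\tilde D_t)$, while (12) and (18) give $|g_t\cdot Y|\le\tilde D_b^{1/2}+o(\tilde D_t^{1/2})$.
3. We have $w_z\gtrsim L^2/\sqrt\Lambda$. Integration by parts gives $W[\hat z]\lesssim G/\sqrt{S[z]}\lesssim w_z$.
4. We have $W[\hat z]=\frac d{dt}\log A_t$, and (18) gives $\int W[\hat y]\,dt=o(1)$.

By item 4, there is a time $t_*\in\mathcal J$ with $A_{t_*}\le2\cdot10^6\lambda$ at which $W[\hat y]\le W[\hat z]$. At that time, items 1–3 give $\omega\lesssim w_z$ and then $D\lesssim w_z^2$. Thus $\tilde D_{t_*}\lesssim G^2/\lambda$.

Since $\tilde D$ is nonincreasing, $D\lesssim\Lambda w_z^2$ on the rest of $\mathcal J$. Items 1 and 2 now give, on that part of $\mathcal J$,
$$|w\cdot\hat z^\perp|\le w_z/100,\qquad\omega\le1.01\,W[\hat z]+3W[\hat y]. \tag{19}$$

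*The contradiction.* Let $\pi(\zeta)=w_z+\partial_{\hat z}u(\zeta)$. This is a positive multiple of $\partial_z\bar\ell(m+C\zeta)$, so it is positive for $|\zeta|\le L$. Integration by parts and the Gaussian tail bound give
$$\mathbb E[\hat z^\top\nabla^2u\,W\zeta]=\mathbb E\big[\pi(\zeta)(W[\zeta]-\omega)\big]\ge-\omega w_z-o(\omega).$$
Insert this into (10), recalling that $\xi=w+\frac12W\zeta-\frac12\zeta$. Using (9), item 3 and (19), we obtain
$$\frac d{dt}\log(g\cdot z)\le-W[\hat z]+\frac\omega{100}+\frac\omega2+O\Big(\frac{L\omega}{w_z}\Big)\le-\frac14W[\hat z]+2W[\hat y].$$
By item 4, $\log(g\cdot z)$ decreases by at least $\frac14\log(\Lambda/(2\cdot10^6))-o(1)$ on the rest of $\mathcal J$. For a sufficiently large constant $\Lambda$, this contradicts $g\cdot z\asymp G$. ∎

### C.4 Counting the Epochs

In a slow epoch, select turning windows $[a_j,b_j]$ greedily. Each is the earliest one that starts at or after the end of its predecessor. Lemma 6 applies to the stretches of complete cells before, between and after them.

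Suppose that every selected window has $D_{a_j}\lambda(S_{b_j})<G^2/(2L^4)$. Lemma 6 then gives
$$D_{a_{j+1}}\ge\frac{G^2}{L^4\lambda(S_{b_j})}>2D_{a_j}.$$
By (8), there are only $O(L)$ selected windows. Each window, each stretch and the final incomplete cell lasts $O(L)$. The epoch would then last $O(L^2)$, but its length is $L^3$.

So some turning window in the epoch has $D_a\lambda(S_b)\ge G^2/(2L^4)$. By Lemma 5, its charges satisfy
$$M_1+M_2\ge2\sqrt{M_1M_2}\ge G/L^{O(1)}.$$
By (15), there are at most $GL^{O(1)}$ slow epochs before the gap reaches $\eta G^2$. There are $O(G)$ other epochs, and each epoch lasts $L^3$. Hence $T_2(G,\eta)\le GL^{O(1)}$. ∎
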